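# Entropy Lower Bounds and Spectral Gain for Best-First Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

Vu and Watson (2026) show that random forests grown best-first to a leaf budget attain the minimax rate $N^{-s/(s+1)}$, up to a logarithm, over spectral source classes on which a gain condition holds uniformly. We show that the fitted forest attains this rate over none of their source classes. First, we prove that over any norm ball of bounded functions with metric entropy $H$, the forest needs about $H(\varepsilon)^2/\varepsilon^2$ observations to reach error $\varepsilon$, whereas $H(\varepsilon)/\varepsilon^2$ suffice. The bound uses heteroskedastic noise, which their model permits. It holds for every leaf budget, feature sampling rule, and number of trees, and gives risk at least $N^{-s/(s+2)}$, up to logarithms, on every source class. Second, for a large family of reference kernels that includes all injective ones, we show that even oracle splits need nearly $m^2$ steps to make progress on $m$ eigenfunctions, where the gain condition allows $O(m)$. An explicit source class shows that both exponents are sharp.

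## 1 Introduction

Polynomial convergence rates for random forests (RFs) usually rest on an assumption that greedy splits make steady progress. Such assumptions can be checked for particular regression functions. A minimax theorem asks for more, since progress must be uniform over a class that is rich enough to be statistically hard.

Vu and Watson [1] propose a spectral route to such a theorem. They average the projections of a random recursive partition to obtain a kernel operator, and take an associated ellipsoid as the target class. Under a condition called amortized spectral gain (ASG) and its empirical counterpart, best-first CART forests converge at the minimax rate, up to a logarithm. Their worked example restricts both the ellipsoid and the admissible splits. This leaves open which reference kernels make the theorem apply as stated, and what rate is possible without the gain condition.

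We show that no reference kernel gives the fitted forest the minimax rate under their noise model. The best exponent available on any source class is exactly $s/(s+2)$. The obstruction is the richness that makes the class hard. A class with large entropy contains two functions that are far apart but have nearly equal integrals over the relevant boxes. Their difference carries signal while offering almost no gain. A thin layer of noise then draws every split away from it.

Sect. 2 reviews related work and Sect. 3 fixes the setting. Sect. 4 states the lower bound. Sect. 5 treats oracle splits and gives the matching example. Sect. 6 discusses limitations and Sect. 7 concludes. All proofs are in the appendices.

## 2 Related Work

**Upper bounds.** Rates for CART [2] and RFs [3] are known under sufficient impurity decrease [4, 5], which also yields pointwise minimax rates up to logarithms [6]. Klusowski and Tian [7] obtain slower rates for additive models without a gain condition. ASG [1] weakens the one-step condition to progress over blocks of splits.

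**Lower bounds.** The negative results we know of concern particular targets or particular tunings. Tan et al. [8] treat single honest trees on additive models, and [9] treats interactions among many binary features. Cattaneo et al. [10] and Xu et al. [6] bound pointwise error. Chetverikov et al. [11] prove inconsistency of deep forests with one covariate. Our bound applies to all norm balls at once, and survives both averaging and optimal tuning of the budget.

The closest result is the gating lemma of [1, Appx. B.2]. For one dyadic kernel, with CART restricted to dyadic splits, it hides signal behind a vanishing Haar coefficient while another branch absorbs the budget. We borrow this idea of a distracting branch. In our setting all thresholds are available and no basis is given, so both the hidden signal and the distraction require new constructions.

**Techniques.** Ruth and Loughin [12] studied the effect of heteroskedasticity on tree splits by simulation. Our entropy argument adapts the multiplicativity of entropy numbers [13] and the dyadic coding used for integration operators [14, 15]. For very large budgets we use boundary points [16] and potential nearest neighbors [17]. The recursion in our upper bound follows the pattern of [7].

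## 3 Background

We observe $N$ i.i.d. copies of $(X,Y)$ and estimate $f^*(x)=\mathbb E[Y\mid X=x]$. Norms and inner products are those of $L^2(\mu)$, where $\mu$ is the law of $X$. We write $\Lambda:=\log N$ and assume throughout:

- **(A1)** *Bounds.* $Y\in[0,1]$, and $\mu$ has a density on $[0,1]^d$ bounded away from $0$ and $\infty$.

As in [1], the conditional law of $Y$ is otherwise unrestricted. The dimension $d$ is fixed.

**Best-first forests.** Each tree receives $n=\lfloor aN\rfloor$ observations drawn without replacement, for a fixed $a\in(0,1]$. Consider an axis-aligned split whose children contain $n_1,n_2\ge1$ points. For any constant $y$, let $S_1,S_2$ be the sums of $Y_i-y$ over the children. The empirical gain is
$$\hat\Gamma=\frac{n_1n_2}{n_1+n_2}(\bar Y_1-\bar Y_2)^2=\frac{S_1^2}{n_1}+\frac{S_2^2}{n_2}-\frac{(S_1+S_2)^2}{n_1+n_2}.\tag{1}$$
It is zero if a child is empty. The population gain $\Gamma$ replaces counts by masses and sample means by conditional means of $f^*$.

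At each step, every leaf is offered a nonempty set of coordinates, chosen by any rule. The offered split of largest gain is executed, until there are $M$ leaves. Ties, including ties at zero, may be broken in any way. A leaf predicts its sample mean, or a fixed default $y_\emptyset\in[0,1]$ if it is empty. The forest $\hat f_M$ averages $B\le\infty$ trees. This covers assumptions (A5)–(A7) of [1]. Splits use $\hat\Gamma$ unless they are called *oracle* splits, which use $\Gamma$.

For a class $\mathcal F$, define the optimally tuned worst-case risk
$$\mathcal R_N(\mathcal F):=\inf_{M\ge1}\ \sup\ \mathbb E\|\hat f_M-f^*\|^2,$$
where the supremum is over laws of $Y\mid X$ on $[0,1]$ with $f^*\in\mathcal F$.

**Source classes.** Let $P_T$ average over the leaves of a recursive partition $T$, and let $K_\Pi=\mathbb E_{T\sim\Pi}P_T$. Then $K_\Pi1=1$. Write $(\psi_i,\lambda_i)_{i\ge1}$ for the nonconstant eigenpairs with positive eigenvalue. A *source class* is a class satisfying the following conditions of [1].

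- **(A2)** *Reference operator.* $\mathcal F=\{f=K_\Pi^\alpha g:\|g\|\le\zeta,\ 0\le f\le1\}$, with $\alpha\in(0,1]$ and $\zeta>0$.
- **(A3)** *Polynomial decay.* $\lambda_i\asymp i^{-\beta}$ with $\beta>1$. We put $s:=2\alpha\beta$.
- **(A4)** *Spectral localization.* $\|\sum_{i=m+1}^{2m}\omega_i\psi_i\|_\infty\lesssim m^{(s+1)/2}$ for all $m$ and all signs $\omega_i$.

Let $G_m$ project onto $1,\psi_1,\dots,\psi_m$. Put $V(T;f)=\|(I-P_T)f\|^2$ and $U_m(T;f)=V(T;G_mf)$. We say that ASG holds with *block length* $\ell(m)$ if there are $c,C>0$ with the following property. For all $m$, all $f\in\mathcal F$, and every reachable $T$ with $O(m)$ leaves, at most $\ell(m)$ further oracle splits give a tree $T'$ with
$$V(T;f)-\mathbb E\,V(T';f)\ \ge\ c\,U_m(T;f)-C\|(I-G_m)f\|^2.\tag{ASG}$$
Thm. 4.1 of [1] requires $\ell(m)=O(m)$. It gives the minimax rate $N^{-s/(s+1)}$ for oracle splits. Under an empirical analogue of ASG, it gives $(\log(Nd)/N)^{s/(s+1)}$ for the fitted forest.

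## 4 An Entropy Lower Bound

Our main result needs no spectral structure. Let $\mathcal F$ be a nonempty class of $[0,1]$-valued functions with the following property.

- **(B1)** *Balance.* There are an open interval $\emptyset\ne I\subset(0,1)$ and $t_0>0$ such that $y+t(f-f')\in\mathcal F$ whenever $y\in I$, $t\in[0,t_0]$, and $f,f'\in\mathcal F$.

Take any norm that is finite on constants. The $[0,1]$-valued members of a ball of radius $\zeta$ about zero satisfy (B1), with $t_0=\min\{1,\zeta\}/4$ and $I=(t_0,2t_0)$. This includes every source class, as well as Hölder, Sobolev, Besov, and additive classes.

Let $H(\varepsilon)$ be the logarithm of the least number of sets of diameter at most $\varepsilon$ that cover $\mathcal F$, and define
$$\mathcal E_N(\mathcal F):=\sup_{\varepsilon>0}\ \min\Big\{\varepsilon^2,\ \frac{H(\varepsilon)^2}{N}\Big\}.$$
We set $\kappa:=5d+29$, an exponent we have not tried to optimize.

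**Theorem 4.1** (Squared entropy). *Assume (A1) and (B1). For all sufficiently large $N$, every feature sampling rule, and every $B\le\infty$,*
$$\mathcal R_N(\mathcal F)\ \ge\ \frac{\mathcal E_N(\mathcal F)}{(\log N)^{\kappa}}-\frac1N.$$

For comparison, least squares over an $\varepsilon$-net has risk $O(\varepsilon^2+(1+H(\varepsilon))/N)$; see [18] for the general entropy theory. The forest therefore pays for the square of the entropy. If $H(\varepsilon)\asymp\varepsilon^{-2/s}$, its exponent is at most $s/(s+2)$, although $s/(s+1)$ is achievable. On a Hölder ball of smoothness $r$, for example, its exponent is at most $2r/(2r+2d)$, as if the dimension had doubled.

**Corollary 4.2** (No source class is learned at the minimax rate). *For every $\Pi$ satisfying (A1)–(A4),*
$$\mathcal R_N(\mathcal F)\ \gtrsim\ N^{-\frac{s}{s+2}}(\log N)^{-\kappa}.$$

The rate that [1, Thm. 4.1] derives for empirical splits thus fails on every source class. Its hypotheses can never all hold, if empirical ASG is required uniformly over the noise laws allowed by (A1).

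## 5 Quadratic Spectral Gain

Oracle splits do not see noise, so Thm. 4.1 says nothing about ASG itself. However, the spectral tail can supply the distraction. Let $\mathcal H$ be the closed span of $1,\psi_1,\psi_2,\dots$. Let $\mathcal J$ be the set of coordinates $j$ such that $\mathbf 1\{x_j\le t\}\in\mathcal H$ for arbitrarily small $t>0$.

- **(B2)** *End cuts.* Every offered set of coordinates meets $\mathcal J$.

If $K_\Pi$ is injective, as in the $d$-dimensional example of [1], then (B2) holds for every feature sampling rule. When all coordinates are offered, it suffices that $\Pi$ gives positive probability to root thresholds in $(0,t)$ for every $t>0$. Indeed, $K_\Pi g=0$ forces $P_Tg=0$ almost surely, so $\mathcal H$ contains the range of almost every $P_T$.

**Theorem 5.1** (Blocks must be nearly quadratic). *Assume (A1)–(A4) and (B2), and let $T_0$ be the one-leaf tree. For every large $m$ there is a nonconstant $f\in\mathcal F$ such that every tree $T$ grown by at most $m^2/(\log m)^\kappa$ oracle splits satisfies*
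$$V(T_0;f)-V(T;f)+\|(I-G_m)f\|^2\ \le\ \frac{U_m(T_0;f)}{\log m}.$$
*Hence ASG fails with block length $m^2/(\log m)^\kappa$, and in particular with block length $O(m)$.*

Neither lower bound can be improved by a power in this generality.

**Theorem 5.2** (Sharpness). *Let $\mu$ be uniform and let all coordinates be offered. For every $d$, $\alpha$, $\beta$, and $\zeta$ there is a source class satisfying (B2) on which ASG holds with block length $24m^2$. On this class, the budget $M\asymp(N/\log N)^{2/(s+2)}$ gives*
$$\mathcal R_N(\mathcal F)\ \lesssim\ \Big(\frac{\log N}{N}\Big)^{\frac{s}{s+2}}.$$

This guarantee covers the whole ellipsoid and unrestricted empirical splits, with no gain assumption. Together with Cor. 4.2, it identifies $s/(s+2)$ as the best exponent that any reference kernel can offer the algorithm.

## 6 Discussion

The conflict is between the gain condition and (A4), which [1] uses only to prove that the class is hard. Appx. B.2 shows that without (A4), ASG can hold with linear blocks, on a class that is nearly parametric. Our results do not contradict the worked example in [1, Appx. B.4], which restricts the splits and uses a subclass that is not balanced.

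The failure is also not a rare event. For a single distribution, with probability tending to one, the forest is essentially constant on a cube of side $1/2$ for all budgets up to $N/(\log N)^{13}$ simultaneously. Cross-validating within this range, pruning these trees, or refitting their leaves on fresh data cannot help.

The results have three limitations. First, the noise in Thm. 4.1 is strongly heteroskedastic and depends on $N$, and we prove nothing about constant noise variance. Second, the argument uses the competition between leaves for a shared budget, so it does not cover stopping by depth or leaf size. Third, Thm. 5.1 refutes the hypothesis of the oracle rate in [1] under (B2), but does not determine that rate. We do not know whether some kernel violating (B2) satisfies both (A4) and ASG with linear blocks.

## 7 Conclusion

Under unrestricted bounded noise, best-first forests miss the minimax rate by a power of $N$ on every balanced class whose entropy grows as a power of $1/\varepsilon$. For the source classes of [1], the best attainable exponent is $s/(s+2)$. Minimax guarantees for this algorithm must therefore restrict the noise or give up the symmetry of the target class.

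## A Proofs

A box is a product of intervals, and $|R|$ denotes Lebesgue measure. Implicit constants may depend on $d$, $a$, the density bounds, and the fixed class parameters.

We first find a function that splits cannot detect. Thm. 4.1 then follows from two claims, one for budgets $M\le N\Lambda^{-13}$ and one for larger budgets. For both, fix $y_0\in I\setminus\{y_\emptyset\}$ and put $\sigma:=\min\{y_0,1-y_0\}/2$.

### A.1 Hidden functions

Call a box *anchored* if the closure of each of its sides contains one of $0,\frac12,1$. Call a function $h$ *$N$-hidden* if $|h|\le1$ and
$$\Big(\int_Rh\,d\mu\Big)^2\le\frac{\mu(R)}N\qquad\text{for every anchored box }R.$$

**Lemma A.1** (Entropy yields a hidden function). *Let $\mathcal F$ be any nonempty class of $[0,1]$-valued functions and let $N\ge3$. There is an $N$-hidden $h=t(f-f')$, with $f,f'\in\mathcal F$ and $t\in[0,1]$, such that*
$$\|h\|^2\ge c\,\Lambda^{-5d-4}\,\mathcal E_N(\mathcal F),$$
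*where $c>0$ depends only on $d$ and the density bounds.*

*Proof.* Put $J=\lceil\log_2N\rceil$. Let $\mathcal S$ consist of all products of dyadic intervals of length at least $2^{-J}$, so that $\#\mathcal S\le(4N)^d$. Define
$$w(x)=\prod_{j=1}^d\max\big\{\operatorname{dist}(x_j,\{0,\tfrac12,1\}),\,2^{-J}\big\},\qquad \Phi h=\Big((\sup_Sw)^{-1/2}\int_Sh\,d\mu\Big)_{S\in\mathcal S}.$$
Almost every point lies in $(J+1)^d$ members of $\mathcal S$, and $\int w^{-1}d\mu\lesssim\Lambda^d$. By Cauchy–Schwarz,
$$\|\Phi h\|_{\ell^1}\le(J+1)^d\int|h|\,w^{-1/2}d\mu\le A_N\|h\|,\qquad A_N\asymp\Lambda^{3d/2}.\tag{2}$$

Call $h=t(f-f')$, with $t\in[0,1]$, *admissible* if $\|\Phi h\|_{\ell^\infty}\le N^{-1/2}$. Let $\rho\le1$ be the supremum of $\|h\|$ over admissible $h$. Rescaling a difference until it is admissible gives
$$\|f-f'\|\le\rho\max\{1,\sqrt N\,\|\Phi(f-f')\|_{\ell^\infty}\}\qquad(f,f'\in\mathcal F).\tag{3}$$
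If $\rho=0$, then $\mathcal E_N(\mathcal F)=0$ and there is nothing to prove.

Consider a subset of $\mathcal F$ with diameter at most $r$, where $r\ge2\rho$, and fix a member $f_0$. Put $q=r/(4\rho\sqrt N)$. Group its members $f$ by the integer vector obtained by rounding each entry of $\Phi(f-f_0)/q$ toward zero. Within a group, $\|\Phi(f-f')\|_{\ell^\infty}\le2q$, so each group has diameter at most $r/2$ by (3). By (2), the integer vectors have $\ell^1$ norm at most $k:=4A_N\rho\sqrt N$. There are therefore at most $(2\#\mathcal S+1)^{\lfloor k\rfloor}$ groups.

Start with $r=2^i\rho$, where $i=\lceil\log_2(1/\rho)\rceil$, and halve $i$ times. This gives
$$H(\rho)\le i\lfloor k\rfloor\log(2\#\mathcal S+1).$$
If $k<1$, the right side is zero. Otherwise $1/\rho\le4A_N\sqrt N$, so $i\lesssim\Lambda$. In both cases $H(\rho)\lesssim\Lambda^{3d/2+2}\rho\sqrt N$. Every $\varepsilon$ satisfies $\varepsilon\le\rho$ or $H(\varepsilon)\le H(\rho)$, and hence
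$$\mathcal E_N(\mathcal F)\lesssim\Lambda^{3d+4}\rho^2.$$

Choose an admissible $h_0$ with $\|h_0\|\ge\rho/2$, and let $R$ be anchored. Rounding its sides inward to multiples of $2^{-J}$ leaves a disjoint union of at most $(2J)^d$ members of $\mathcal S$. Each has $\sup_Sw\le|R|$, because $R$ is anchored. The discarded part has mass at most $\min\{\mu(R),C/N\}\le\sqrt{C\mu(R)/N}$. Thus
$$\Big|\int_Rh_0\,d\mu\Big|\le C'\Lambda^d\sqrt{\mu(R)/N}$$
for some $C'\ge1$. Take $h=h_0/(C'\Lambda^d)$. ∎

### A.2 Small and moderate budgets

For a subsample and a set $R$, write $n_R$ for the number of points in $R$, and put $v(R)=n\mu(R)$.

**Lemma A.2** (Concentration over boxes). *Let $(X_i,W_i)_{i\le n}$ be i.i.d. with $X_i\sim\mu$ and $|W_i|\le1$. With probability at least $1-N^{-3}$, every box $R$ satisfies*
$$\Big|\sum_{X_i\in R}W_i-n\,\mathbb E[W\mathbf 1_R(X)]\Big|\lesssim\sqrt{n\Lambda\,\mathbb E[|W|\mathbf 1_R(X)]}+\Lambda.$$

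*Proof.* For the at most $(N+1)^{2d}$ boxes with vertices in $N^{-1}\mathbb Z^d$, use Bernstein's inequality and a union bound. The same argument shows that each grid slab of width $1/N$ contains $O(\Lambda)$ points. An arbitrary box differs from the largest grid box inside it by a subset of $2d$ such slabs. ∎

We will apply this lemma to at most four choices of $W$ at a time. Call a subsample *regular* if the resulting bounds all hold, and let $\pi$ be the proportion of trees with irregular subsamples. Each subsample is marginally i.i.d., so $\mathbb E\pi\le4N^{-3}$ and
$$\mathbb P(\pi>N^{-2})\le4/N.\tag{4}$$

Let $h$ be $N$-hidden. Define a core $Q$ and a noisy layer $D$ by
$$Q=[0,\tfrac12)^d,\qquad D=\{x:\max_jx_j>1-\delta\},\qquad\delta=\Lambda^{-10}.$$
With $\eta=\Lambda^{-5}$ and an independent uniform sign $\xi$, set
$$Y=y_0+\eta h(X)+\sigma\xi\,\mathbf 1_D(X).\tag{5}$$
For large $N$ this lies in $[0,1]$. Here regularity refers to $W=1$, $\mathbf 1_D(X)$, $h(X)$, and $\xi\mathbf 1_D(X)$.

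Let $\Omega$ be the event that no point of the full sample lying in $D$ has a coordinate within $\Lambda^9/N$ of $0$ or $\frac12$. The excluded region has volume $O(\delta\Lambda^9/N)$, so $\mathbb P(\Omega^c)\lesssim1/\Lambda$.

**Proposition A.3** (The core is never split). *Let $N$ be large and suppose $\Omega$ holds. Every tree with a regular subsample and at most $N\Lambda^{-13}$ leaves has a leaf containing $Q$.*

*Proof.* As long as $Q$ is uncut, it lies in a *core leaf* $A=\prod_i[0,u_i]$ with all $u_i\ge\frac12$. Regularity gives $v(R)\lesssim\Lambda n_R$ for every box with $n_R\geq1$, and $n_R\asymp v(R)$ whenever $v(R)\ge\Lambda^2$.

*Step 1: splits through the core have gain $O(\Lambda^{-7})$.* Split the core leaf along coordinate $j$ at $t<\frac12$, and let $R$ be a child with $n_R\ge1$. By (1) with $y=y_0$, it suffices to bound $(\sum_R(Y_i-y_0))^2/n_R$.

Both children are anchored. Since $h$ is hidden,
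$$\Big(\sum_Rh(X_i)\Big)^2\lesssim v(R)+\Lambda v(R)+\Lambda^2\lesssim\Lambda^2n_R.$$
The signal thus contributes $O(\eta^2\Lambda^2)=O(\Lambda^{-8})$.

If the $j$th side of $R$ has length at most $\Lambda^9/N$, then on $\Omega$ the box $R$ contains no sample point from $D$. Otherwise $n_R\asymp v(R)\gtrsim\Lambda^9$. Any side of $R$ that meets $(1-\delta,1]$ has length at least $\frac12-\delta$, so $v(R\cap D)\lesssim\delta v(R)$. The noise therefore contributes at most a constant times
$$\frac{\Lambda\delta v(R)+\Lambda^2}{v(R)}\lesssim\Lambda^{-7}.$$

*Step 2: noisy boxes offer gain in every coordinate.* Let $A$ be any box and $j$ any coordinate. Suppose a top slice $R=A\cap\{x_j>t\}$ has $v(R\cap D)=\Lambda^2$. We show that $A$ has a split along $j$ with
$$\hat\Gamma\gtrsim1/v(R).\tag{6}$$
Since $v(A)\ge\Lambda^2$, regularity gives $|\bar Y_A-y_0|\le\eta+O(\Lambda^{-1/2})$. It also gives a sample point in $R\cap D$, and this point has $|Y_i-\bar Y_A|\ge\sigma/2$.

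Order the points of $A$ by decreasing $j$th coordinate, and let $S_k$ be the sum of the first $k$ values of $Y_i-\bar Y_A$. Our point has some rank $k\le n_R$, so $|S_{k-1}|$ or $|S_k|$ is at least $\sigma/4$. The empty and full sums vanish, so that index defines a proper split. By (1) with $y=\bar Y_A$, its gain is at least $\sigma^2/(16n_R)$. This proves (6).

*Step 3: the first splits detach a noisy region.* Put $\Delta=\Lambda^{-6}$. Suppose the core leaf has all $u_i>1-\delta/2$, as the root does. In every coordinate it has a top slice inside $D$ with $v(R)=\Lambda^2$. By (6), it offers gain $\gtrsim\Lambda^{-2}$.

A split of the core leaf at $t\in[\frac12,1-\Delta)$ has children with $v(R)\gtrsim N\Delta$. The parent and the lower child are anchored, so both children satisfy $|\int_Rh\,d\mu|\le2N^{-1/2}$. By regularity and (1), the gain is at most a constant times
$$\frac{\eta^2N\Lambda+\delta N\Lambda}{N\Delta}=2\Lambda^{-3}.$$
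Together with Step 1, this shows that any executed split of such a core leaf has threshold at least $1-\Delta$.

If all $u_i$ stay above $1-\delta/2$, we are done. Otherwise consider the first time one of them does not, and let $U$ be the complement of the core leaf at that time. Then $|U|\le d\Delta$ and $|U\cap D|\ge\delta/2$.

*Step 4: the detached region always offers more gain.* From then on, $U$ is a union of at most $M$ leaves, where $M\le N\Lambda^{-13}$. At each step one of them, say $A$, satisfies
$$|A\cap D|\ge\frac{\delta}{4d\Delta}|A|+\frac{\delta}{4M},$$
because the right sides sum to at most $\delta/2$. In particular $v(A\cap D)\gtrsim\Lambda^3$. In every coordinate, $A$ therefore has a top slice $R$ with $v(R\cap D)=\Lambda^2$.

The function $\mathbf 1_D$ is nondecreasing in each coordinate, so
$$\frac{|R\cap D|}{|R|}\ge\frac{|A\cap D|}{|A|}\gtrsim\Lambda^{-4}.$$
Hence $v(R)\lesssim\Lambda^6$. By (6), $A$ offers gain $\gtrsim\Lambda^{-6}$, whichever coordinates it is given. This exceeds the bound of Step 1, so no split through $Q$ is executed. ∎

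**Claim 1.** *If $\mathcal E_N(\mathcal F)\ge\Lambda^\kappa/N$, there is a distribution with $f^*\in\mathcal F$ under which $\mathbb E\|\hat f_M-f^*\|^2\gtrsim\Lambda^{-5d-14}\mathcal E_N(\mathcal F)$ for all $M\le N\Lambda^{-13}$.*

*Proof.* Take $h$ from Lemma A.1, so that $\|h\|^2\gtrsim\Lambda^{25}/N$. One of the $2^d$ corner cubes of side $\frac12$ carries at least a $2^{-d}$ fraction of $\|h\|^2$. The reflections $x_j\mapsto1-x_j$ preserve our assumptions and the anchored boxes, so we may take this cube to be $Q$. Since $Q$ is anchored,
$$\inf_{y\in\mathbb R}\int_Q(h-y)^2d\mu\ge2^{-d}\|h\|^2-\frac1N\gtrsim\|h\|^2.$$
Use the distribution (5), for which $f^*=y_0+\eta h\in\mathcal F$ by (B1). By Prop. A.3 and (4), with probability $1-O(1/\Lambda)$ each of the forests $\hat f_M$ is within $N^{-2}$ of a constant on $Q$. On this event $\|\hat f_M-f^*\|^2\gtrsim\eta^2\|h\|^2$. ∎

### A.3 Large budgets

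**Claim 2.** *There is a distribution with $f^*\equiv y_0$ under which $\mathbb E\|\hat f_M-f^*\|^2\gtrsim\Lambda^{-2d-28}$ for all $M>N\Lambda^{-13}$.*

*Proof.* Let $Z\sim\mathrm{Bernoulli}(p)$ be independent of $X$, with $p=\Lambda^{-d-14}$. Set $Y=y_0+\sigma'(p-Z)$, where $\sigma'=\pm\sigma$ has the sign of $y_\emptyset-y_0$. Regularity now refers to $W=Z$ and $W=1-Z$. A regular subsample has at most $2Np$ points with $Z=1$. It also has a point with $Z=0$ in every box of volume greater than $\Lambda^2/N$.

We first show that the tree separates the two labels. A leaf containing both has positive gain in every coordinate, as one sees by cutting off its first point. So only such leaves are split while any remain.

Suppose such a leaf has $n'$ points, of which $K$ have $Z=1$. Cutting after the first $k$ points, of which $S$ have $Z=1$, has gain proportional to
$$\frac{S^2}k+\frac{(K-S)^2}{n'-k}-\frac{K^2}{n'},$$
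with the convention $0/0=0$. For fixed $S$ this is strictly convex in $k$, so a best cut never separates two consecutive zeros. Each split therefore makes some point with $Z=1$ newly first or last in its leaf along some coordinate. This can happen at most $2d$ times per point. After at most $4dNp<M-1$ splits, no leaf contains both labels.

Fix $x$. The set $\{z\in[0,1]^d:\prod_j|z_j-x_j|\le\Lambda^2/N\}$ has volume $O(\Lambda^{d+1}/N)$. With probability $1-O(p\Lambda^{d+1})$, it contains no point of the full sample with $Z=1$. On that event, the leaf containing $x$ in a regular tree has no point with $Z=1$. Otherwise the box spanned by $x$ and that point would put a zero in the same leaf.

Every regular tree then predicts $y_0+\sigma'p$ or $y_\emptyset$ at $x$. These values lie on the same side of $y_0$, at distance at least $\sigma p$. By (4), $|\hat f_M(x)-y_0|\ge\sigma p/2$ with probability $1-o(1)$, uniformly in $x$. Integrating over $x$ proves the claim. ∎

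*Proof of Thm. 4.1.* The bound is trivial if $\mathcal E_N(\mathcal F)<\Lambda^\kappa/N$. Otherwise Claims 1 and 2 cover all budgets. Here we use that the constant $y_0$ belongs to $\mathcal F$, that $\mathcal E_N(\mathcal F)\le1$, and that $\kappa$ exceeds both $5d+14$ and $2d+28$. ∎

*Proof of Cor. 4.2.* We use the hypercube of [1, Appx. A.2],
$$\mathcal F_k=\Big\{y_0+a_0k^{-(s+1)/2}\sum_{i=k+1}^{2k}\omega_i\psi_i:\ \omega_i=\pm1\Big\},$$
with $0<y_0<\min\{1,\zeta\}/2$. By (A3) and (A4), the perturbation has source norm and supremum norm $O(a_0)$. Thus $\mathcal F_k\subset\mathcal F$ for a small fixed $a_0$. The Varshamov–Gilbert bound gives at least $e^{k/8}$ members at mutual distance at least $a_0k^{-s/2}$. Hence
$$\mathcal E_N(\mathcal F)\ge\mathcal E_N(\mathcal F_k)\gtrsim\min\{k^{-s},k^2/N\}.\tag{7}$$
Take $k=\lceil N^{1/(s+2)}\rceil$ and apply Thm. 4.1. ∎

### A.4 Oracle splits

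For a split with lower child $A_1$ and upper child $A_2$, of masses $\mu_1$ and $\mu_2$, define the stump
$$\phi=\sqrt{\frac{\mu_1\mu_2}{\mu_1+\mu_2}}\Big(\frac{\mathbf 1_{A_1}}{\mu_1}-\frac{\mathbf 1_{A_2}}{\mu_2}\Big).$$
Its population gain is $\langle f,\phi\rangle^2$. We have $\|\phi\|=1$, $|\phi|\le\mu_i^{-1/2}$ on $A_i$, and $\|\phi\|_{L^1}\le2\sqrt{\mu_1}$.

*Proof of Thm. 5.1.* Apply Lemma A.1 to $\mathcal F_k$ with $k=\lfloor m/2\rfloor$ and $N=\lceil k^{s+2}\rceil$. By (7), normalizing the result gives a bounded $h\in\operatorname{span}\{\psi_2,\dots,\psi_m\}$ with $\|h\|=1$ and
$$\Big|\int_Rh\,d\mu\Big|\le b\sqrt{\mu(R)}\quad\text{for anchored }R,\qquad b^2\asymp\frac{(\log m)^{5d+4}}{m^2}.$$
Put $M=1+\lfloor m^2/(\log m)^\kappa\rfloor$. We introduce a parameter $\gamma>0$. Below, $o(1)$ refers to $\gamma\to0$ with $m$ and $h$ fixed.

*The signal.* Consider a split of $A=\prod_j(u_j,1]$ at threshold $t$, where all $u_j\le\gamma$. If $t\le2\gamma$, then $|\langle h,\phi\rangle|\le\|h\|_\infty\|\phi\|_{L^1}=o(1)$. If $t>2\gamma$, then $A_2$ is anchored, and $A_1$ is a difference of two anchored boxes of mass $O(\mu_1)$. For small $\gamma$, both cases give
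$$|\langle h,\phi\rangle|\le C_1b,\tag{8}$$
where $C_1$ depends only on the density bounds.

*The distraction.* For each $j\in\mathcal J$, choose positive thresholds $t_{j,1},\dots,t_{j,M}$ with $t_{j,l}\le\gamma^2t_{j,l+1}$ and $t_{j,M}\le\gamma^2$, such that $\mathbf 1\{x_j\le t_{j,l}\}\in\mathcal H$. Let $e_{j,l}$ be this indicator scaled to unit norm. Fix numbers $3C_1b\ge b_1>\dots>b_M\ge2C_1b$, independent of $\gamma$, and put
$$g=\sum_{j\in\mathcal J}\sum_{l\le M}b_le_{j,l}.$$
Distinct $e_{j,l}$ have inner product $o(1)$, so $\|g\|^2\lesssim Mb^2$ for small $\gamma$. Their supports shrink to null sets, so $\|G_mg\|=o(1)$. Since $g\in\mathcal H$, some finite combination $\tilde g$ of the $\psi_i$ with $i>m$ satisfies $\|\tilde g-g\|=o(1)$.

Flipping one sign in (A4) shows that each $\psi_i$ with $i\ge2$ is bounded. Hence $f=y_0+\theta(h+\tilde g)$ lies in $\mathcal F$ for small $\theta>0$. Neither the algorithm nor the asserted inequality is affected by this shift and scaling, so we work with $h+\tilde g$.

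*The trajectory.* Say that $A=\prod_j(u_j,1]$ is at *stage* $r$ if $u_j\le\gamma t_{j,r}$ for $j\in\mathcal J$ and $u_j=0$ otherwise. Up to a null set, the root is at stage 1. We show that when a leaf at stage $r<M$ is split, its upper child is at stage $r+1$.

Let $\phi$ split $A$ along $j$ at $t$. For $i\ne j$, the support of $e_{i,l}$ occupies an $O(\gamma^2)$ fraction of each child, so $\langle e_{i,l},\phi\rangle=o(1)$.

Now let $j\in\mathcal J$ and $t\ge t_{j,r}$, so that $\mu_1\asymp t$. If $t_{j,l}\le\gamma t$, Cauchy–Schwarz on the support of $e_{j,l}$ gives $|\langle e_{j,l},\phi\rangle|\lesssim\sqrt\gamma$. If $t_{j,l}\ge t/\gamma$, the bound $\|e_{j,l}\|_\infty\|\phi\|_{L^1}$ gives the same. At most one index $l$ has $\gamma t<t_{j,l}<t/\gamma$, and we call it *active*. We obtain three estimates.

- If $t=t_{j,r}$, then $\langle e_{j,r},\phi\rangle=1-o(1)$ and $\langle h,\phi\rangle=o(1)$. Thus $\langle h+\tilde g,\phi\rangle=b_r+o(1)$.
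- If $t>t_{j,r}/\gamma$ and some $l$ is active, then $l>r$ and $t<\gamma$. Thus $|\langle h+\tilde g,\phi\rangle|\le b_{r+1}+o(1)$.
- If $t>t_{j,r}/\gamma$ and no index is active, or if $j\notin\mathcal J$, then (8) gives $|\langle h+\tilde g,\phi\rangle|\le C_1b+o(1)$.

By (B2), a split of the first kind is always offered. For small $\gamma$ it beats those of the other two kinds. Any executed split of $A$ therefore has $j\in\mathcal J$ and $t\le t_{j,r}/\gamma\le\gamma t_{j,r+1}$, as required.

*The error.* After at most $M-1$ splits, some leaf still contains $(\gamma,1]^d$. Hence $V(T;h)=1-o(1)$, and
$$V(T;h+\tilde g)^{1/2}\ge1-\|\tilde g\|-o(1).$$
For the function $h+\tilde g$, we also have $U_m(T_0)=1$ and $V(T_0)=1+\|\tilde g\|^2$. Its squared spectral tail is $\|\tilde g\|^2\lesssim Mb^2\lesssim(\log m)^{-25}$. Taking $m$ large and then $\gamma$ small completes the proof. ∎

## B Theorem scope

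Throughout this appendix, $\mu$ is uniform and all coordinates are offered.

### B.1 A source class attaining both exponents

We apply the one-dimensional reference forest of [1, Appx. B.1] to the first coordinate. Starting from $[0,1]$, each interval that has been created is bisected independently with probability $2^{-\beta}$.

The projection $P_T$ fixes a Haar function of $x_1$ if its interval is bisected, and annihilates it otherwise. The eigenfunctions are therefore the Haar functions, with eigenvalue $2^{-\beta(l+1)}$ at depth $l$. This gives (A3). A signed sum over indices in $(m,2m]$ involves at most two depths, so its supremum norm is $O(\sqrt m)$, which gives (A4). Since $1\in\mathcal J$, (B2) holds. Every $f\in\mathcal F$ depends only on $x_1$ and satisfies
$$\tau_m:=\|(I-G_m)f\|^2\le\zeta^2\lambda_{m+1}^{2\alpha}\lesssim m^{-s}.$$

**Lemma B.1** (Gain controls error). *Suppose $T$ has splits only along $x_1$, and let $\Gamma^*(T)$ be its largest available population gain. For all $f\in\mathcal F$ and $m\ge1$,*
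$$V(T;f)\le\tau_m+24m^2\,\Gamma^*(T).$$

*Proof.* Identify cells with intervals. Let $m'$ be the power of two in $(m,2m]$, and let $T'$ be the common refinement of $T$ and the grid of mesh $1/m'$. Since $G_mf$ is constant on grid intervals, $V(T';f)\le\tau_m$. By orthogonality,
$$V(T;f)=V(T';f)+\sum_{E\in T'}\frac1{|E|}\Big(\int_E(f-P_Tf)\Big)^2.$$
On a leaf $(u,u']$ of $T$, put $F(t)=\int_u^t(f-P_Tf)$. The gain at $t$ is
$$\frac{F(t)^2}{t-u}+\frac{F(t)^2}{u'-t}\le\Gamma^*.$$
A cell $E$ that is a whole leaf contributes zero. At most $2m'$ cells share exactly one endpoint with their leaf, and each contributes at most $\Gamma^*$. The remaining cells are grid intervals. There are at most $m'$ of them, and each contributes at most $4m'\Gamma^*$ because $F^2\le\Gamma^*$. The total is at most $6m'^2\Gamma^*\le24m^2\Gamma^*$. ∎

*Proof of Thm. 5.2.* Choosing $m$ to be a large constant multiple of $V(T;f)^{-1/s}$, rounded up, in Lemma B.1 gives
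$$\Gamma^*(T)\gtrsim V(T;f)^{1+2/s}.\tag{9}$$
Splits along other coordinates have zero population gain, so oracle CART splits along $x_1$ as long as $V>0$. By Lemma B.1, each step multiplies $(V-\tau_m)_+$ by at most $1-1/(24m^2)$. The triangle inequality gives $V\ge U_m/2-\tau_m$. The decrease in $V$ over $24m^2$ steps is therefore at least
$$\tfrac12(V-\tau_m)\ge\tfrac14U_m-\tau_m,$$
which is ASG.

For empirical splits, apply Lemma A.2 with $W=1$ and $W=Y$. Let $\hat y_R$ be the prediction on a box $R$, and let $\bar f_R$ be the mean of $f^*$ there. If $v(R)\ge C\Lambda$ with $C$ large, then $n_R\asymp v(R)$ and
$$v(R)(\hat y_R-\bar f_R)^2\lesssim\Lambda.\tag{10}$$
For smaller boxes (10) is trivial. It follows that every split satisfies
$$\hat\Gamma\lesssim n\Gamma+\Lambda,\qquad n\Gamma\lesssim\hat\Gamma+\Lambda.\tag{11}$$
Indeed, if both children have $v\ge C\Lambda$, this follows from (1) and (10). Otherwise both $\hat\Gamma$ and $n\Gamma$ are $O(\Lambda)$.

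Let $V_k$ be the approximation error when the tree has $k$ leaves. Suppose all splits so far are along $x_1$, and $V_k\ge C'(\Lambda/N)^{s/(s+2)}$ with $C'$ large. By (9), $n\Gamma^*$ exceeds a large multiple of $\Lambda$. By (11), the chosen split has $\Gamma\gtrsim\Gamma^*>0$. It is therefore along $x_1$, and
$$V_{k+1}\le V_k-cV_k^{1+2/s}.$$
By convexity, $V_{k+1}^{-2/s}\ge V_k^{-2/s}+2c/s$. Once $V_k$ falls below the threshold, refinement keeps it there. Thus $V_M\lesssim M^{-s/2}+(\Lambda/N)^{s/(s+2)}$.

By (10), estimating the leaf values adds $O(M\Lambda/N)$. Irregular subsamples add $O(N^{-3})$ to the risk. With $M\asymp(N/\Lambda)^{2/(s+2)}$, each tree has the stated risk, and Jensen's inequality transfers it to the forest. ∎

### B.2 Linear blocks without spectral localization

Assumption (A4) cannot be dropped from Thm. 5.1. Let $d=1$, and let $T\sim\Pi$ cut at $2^{-1},\dots,2^{-K}$, where $\mathbb P(K\ge k)=k^{-\beta}/2$ for $k\ge1$. Then $\psi_k$ is the Haar function on $[0,2^{1-k}]$ and $\lambda_k=k^{-\beta}/2$, so (A3) and (B2) hold.

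Repeat the proof of Lemma B.1 with the grid $2^{-1},\dots,2^{-m}$. At both endpoints of a grid interval $E=(2^{-k-1},2^{-k}]$ inside a leaf, we have $F^2\le2|E|\Gamma^*$. Such an interval contributes at most $8\Gamma^*$, and so $V\le\tau_m+10m\Gamma^*$. ASG therefore holds on the whole ellipsoid with block length $10m$.

However, the members of this class are bounded and constant on each interval $(2^{-k-1},2^{-k}]$. Hence $H(\varepsilon)\lesssim\log^2(1/\varepsilon)$, and the minimax risk is $O(\log^2N/N)$, far below $N^{-s/(s+1)}$.
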